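# Distribution-Free Learning of Halfspaces by Data Augmentation Alone Requires Mixing Θ(d) Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation is often used in place of prior knowledge built into a model. We ask how far this substitution can go in the setting of Dao et al., where the classifier is Bayes-optimal for the augmented data. We allow any fixed randomized rule that turns $k$ labeled examples into a synthetic one. Markov chains of transformations have $k=1$, and Mixup and CutMix have $k=2$.

Our main theorem shows that no rule with $k\le d/2$ learns halfspaces in $\mathbb R^d$ under all distributions. For every sample size, there is a finite grid on which every such rule has worst-case error at least a positive constant depending only on $k$. Mixing $d+1$ examples suffices, so the bound is tight up to a factor of two.

For any class of VC dimension $d$ on a finite domain, mixing $\tilde O(d/\sqrt\varepsilon)$ examples achieves error $\varepsilon$. For partial classes, some dependence on $\varepsilon$ is necessary even in VC dimension one. The main theorem holds for every classifier that thresholds a degree-$k$ polynomial in the training counts. It therefore also shows that one attention layer, with a linear readout and no positional encoding, needs more than $d/2$ heads to learn halfspaces in context under all distributions.

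## 1 Introduction

A practitioner who knows something about a task can put that knowledge into the model or into the data. The second route is popular because it is modular: one writes a generator of synthetic examples and lets a flexible model fit them. Early generators transformed one example at a time. Methods such as Mixup [25] and CutMix [24] combine several.

Dao, Gu, Ratner, Smith, De Sa and Ré [8] isolated the contribution of the generator. They modeled augmentation as a Markov chain and followed it with an asymptotically Bayes-optimal classifier, such as nearest neighbors. For reversible chains they showed that the result is a kernel classifier, and they expressed the hope that knowledge could be translated between augmentations and kernels. Their theorem translates in one direction. It leaves open whether a well-designed augmentation can match even the simplest trained kernel method, a linear separator.

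In this paper, we answer that question in the distribution-free model. The answer depends on the *arity* of the augmentation, the number of real examples used to make one synthetic example.

First, in Section 3, we show that augmentations of arity $k$ are equivalent to polynomial threshold functions of degree $k$ in the training counts. We then prove that these cannot learn halfspaces in dimension $2k$ with any sample size that is independent of the numerical precision. The theorem assumes no reversibility, group structure, smoothness, label preservation or computational bound.

Next, in Section 4, we study what higher arity achieves. Arity $d+1$ learns halfspaces in $\mathbb R^d$ with error at most $(d+1)/(n+1)$ from $n$ examples. Every class of VC dimension $d$ can be learned to error $\varepsilon$ at arity $\tilde O(d/\sqrt\varepsilon)$. For partial concept classes, bounded VC dimension does not imply bounded arity.

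Finally, in Section 5, we apply the lower bound to Mixup pipelines, to kernel classifiers trained for a few steps on augmented data, and to attention layers.

## 2 Related Work

Most theory analyzes a given augmentation. Group invariance has been studied in depth [5, 17, 21], and Shao, Montasser and Blum [20] characterize PAC learning under a given set of invariances. Vicinal risk minimization relates augmentation to Parzen windows [4]. Closest to our setting, Chidambaram et al. [6] compute the optimal classifier for Mixup data and give datasets on which it misclassifies the original points. Such examples leave open whether a different mixing rule would succeed. Our lower bound covers all rules of a given arity.

The degree of a polynomial threshold function is the *order* studied by Minsky and Papert [18]. Here the polynomial takes the training set as its input. Diakonikolas, Kane, Liu and Pittas [10] prove lower bounds for tests of this form in non-Gaussian component analysis. Their bounds trade degree against sample size, while ours holds at every sample size.

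There are also lower bounds for non-adaptive statistical queries [7] and for queries on $k$-tuples [11]. These models use bounded queries that are answered approximately. They do not capture augmentation, where probabilities can differ by arbitrarily large factors and one rare tuple can decide a prediction. Handling such weights is the main difficulty in our proof.

## 3 Data Augmentation as a Polynomial Vote

Following [8], we work with a finite input space $\mathcal X$ and write $\Omega=\mathcal X\times\{\pm1\}$. We write $[q]=\{1,\dots,q\}$.

**Augmentation by Mixing.**

**Definition 1.** An *augmentation of arity $k$* is a stochastic matrix $A$ from $\Omega^k$ to $\Omega$. Given a training set $S=(z_1,\dots,z_n)$, it produces the augmented distribution
$$\pi_S=n^{-k}\sum_{i_1,\dots,i_k\in[n]}A(z_{i_1},\dots,z_{i_k};\,\cdot\,).$$

A soft label is treated as a random label. The Markov chain of [8], with uniform retraction to the training set, has arity one. Its matrix is $((1+\sum_j\beta_j)I-\sum_j\beta_jA_j)^{-1}$, where the $A_j$ are the base transformations and the $\beta_j$ are their rates.

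The *augmented classifier* predicts at $x$ the label $y$ that maximizes $\pi_S(x,y)$. If $x$ has no mass, the classifier pools the nearest points that do have mass, under an arbitrary fixed metric. Ties are broken by a fair coin. This is the nearest-neighbor limit of [8], extended to inputs that the augmentation never reaches.

Let $\mathcal H$ be a class of labelings of $\mathcal X$. A task consists of a target $h\in\mathcal H$ and a distribution $\mu$ on $\mathcal X$. The $n$ training inputs and the test input are drawn independently from $\mu$ and labeled by $h$. The *error* of an augmentation is its probability of misclassifying the test input, maximized over tasks. The augmentation may depend on $\mathcal X$, $\mathcal H$ and $n$, but it is fixed before the task is chosen.

A halfspace is a labeling $x\mapsto\operatorname{sign}(\langle w,x\rangle+b)$, with $\operatorname{sign}0=1$. We say that halfspaces in $\mathbb R^d$ are *learnable at arity $k$* if, for every $\varepsilon>0$, there is an $n$ such that every finite $\mathcal X\subset\mathbb R^d$ has an augmentation of arity $k$ with error at most $\varepsilon$.

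**Classification Yields a Vote.** Let $N_z$ be the number of copies of $z\in\Omega$ in $S$.

**Definition 2.** A *vote of degree $k$* assigns to each $x\in\mathcal X$ a real polynomial $F_x$ of degree at most $k$ in the counts $(N_z)_{z\in\Omega}$. It *fails* at $x$ if $h(x)F_x(S)\le0$.

Since $\sum_zN_z=n$, we can make $F_x$ homogeneous of degree $k$. Every vote therefore has the form
$$F_x(S)=\sum_{i_1,\dots,i_k\in[n]}a_x(z_{i_1},\dots,z_{i_k}),\tag{1}$$
where $a_x:\Omega^k\to\mathbb R$ is symmetric. The kernel classifier of [8] is a vote of degree one.

**Lemma 1.** Fix $n$. For every augmentation of arity $k$, there is a vote of degree $k$ whose failure probability on each task is at most twice the augmentation's misclassification probability. Conversely, for every vote of degree $k$, there is an augmentation of arity $k$ whose misclassification probability on each task is at most the vote's failure probability.

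We can now state the main result.

**Theorem 1.** For every $k\ge1$ there is an $\varepsilon_k>0$ with the following property. For all $d\ge2k$ and $n\ge1$, there is a $q$ such that every vote of degree $k$ on $[q]^d$ fails with probability at least $2\varepsilon_k$ on some halfspace task.

Consequently, every augmentation of arity $k$ on a finite subset of $\mathbb R^d$ containing $[q]^d$ has error at least $\varepsilon_k$. Halfspaces in $\mathbb R^d$ are not learnable at any arity $k\le d/2$.

The proof is in Appendix A. A vote at $x$ may rely on a few tuples of enormous weight, as nearest neighbors does, or on many tuples of similar weight, as an average does. We build one distribution that defeats both, along with every combination of the two.

For each $x$, we take the heaviest tuple from a family of *decoys*, which are labeled tuples that leave the label of $x$ undetermined. We then find many points on a $k$-dimensional flat whose decoys are compatible with one another. The family is designed so that every tuple in the resulting training sets is again a decoy. This bounds all relevant weights, and Ramsey's theorem makes them nearly constant. The vote is then close to a polynomial in at most $2k$ variables, whose sign we can set against the test label.

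**Takeaways.** The obstacle is the number of examples that the augmentation sees at once. More synthetic data cannot help, since the model already has an unlimited supply. Longer chains of single-example transformations cannot help either, since they do not increase the arity.

The theorem is a worst-case statement. The constant $\varepsilon_k$ is small, the grid size $q$ comes from Ramsey theory and is very large, and the hard tasks have very small margins. The theorem does not cover augmentations that are learned from the data.

## 4 Effects of Arity: Sufficiency and Its Limits

We now turn to what larger arity can achieve. The augmentations in this section are existence results, and we make no claim about how many synthetic samples they need. Proofs are in Appendix B.

### 4.1 Data Augmentation as Support Vector Selection

An augmentation can favor the tuple that is hardest to separate. If tuples are large enough to hold the support vectors, this reproduces a hard-margin classifier.

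**Proposition 1.** For every finite $\mathcal X\subset\mathbb R^d$ and every $n$, some augmentation of arity $d+1$ has error at most $(d+1)/(n+1)$ on halfspaces.

With Theorem 1, this determines the required arity up to a factor of two.

**Corollary 1.** The least arity at which halfspaces in $\mathbb R^d$ are learnable lies between $\lfloor d/2\rfloor+1$ and $d+1$.

### 4.2 Data Augmentation as Boosting

For general classes we allow *partial* concepts [1], which may be undefined at some inputs. A task must then use a distribution supported where its target is defined. The VC dimension is the largest size of a set on which the class realizes every $\pm1$ labeling. Ordinary classes are a special case.

Arity $O(d/\varepsilon)$ always suffices, because a single tuple is then a large enough training set. The dependence on $\varepsilon$ can be improved quadratically while keeping the sample size within logarithmic factors of $d/\varepsilon$.

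**Theorem 2.** There is an absolute constant $C$ with the following property. Let $\mathcal H$ be a partial class of VC dimension at most $d$ on a finite domain, where $d\ge1$, and let $0<\varepsilon<1/2$. If
$$k\ge\frac{Cd}{\sqrt\varepsilon}\log^{3/2}\frac2\varepsilon\qquad\text{and}\qquad n\ge\frac{Cd}{\varepsilon}\log^2\frac{2d}{\varepsilon},$$
then some augmentation of arity $k$ has error at most $\varepsilon$.

### 4.3 Bounded Dimension Without Bounded Arity

In Theorem 2, the arity cannot be made independent of $\varepsilon$. For a graph $\Gamma$, let $\mathcal H(\Gamma)$ consist of the partial labelings of its vertices whose positive points form a clique and whose negative points form an independent set. Adjacent vertices cannot both be negative, and nonadjacent vertices cannot both be positive. So $\mathcal H(\Gamma)$ has VC dimension at most one.

**Theorem 3.** For every $k$ there is an $\varepsilon'_k>0$ such that, for every $n$, there is a finite graph $\Gamma$ on which every augmentation of arity $k$ has error at least $\varepsilon'_k$ for $\mathcal H(\Gamma)$.

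### 4.4 Connections to Prior Work

**Ramsey arguments.** Passing to a set on which a learner behaves uniformly is a known technique, used for example in private learning [2]. It does not apply directly to the weights in (1), which are unbounded. The decoy construction supplies the missing bound.

**Compression.** Proposition 1 combines the leave-one-out bound for support vectors [22] with the idea of ranking hypotheses, as in order compression schemes [9].

**Quantum learning.** The rate in Theorem 2 parallels the quantum PAC bound of Salmon, Strelchuk and Gur [19], and quantum query algorithms yield polynomials [3]. Our proof is classical. It uses a Chebyshev polynomial to accelerate boosting by filtering [12].

**Symmetrization.** Theorem 3 uses averaging over a group, as in [18], and the known fact that complementary Thue–Morse words have the same short subsequences [16]. Partial classes related to cliques and independent sets also appear in [1].

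## 5 Practical Connections: Mixing, Early Stopping and Attention

Theorem 1 applies to any procedure that can be written as a vote. In each case below, the procedure's parameters may depend on the domain and on $n$, but they are fixed before the task is chosen. Ties are broken by a coin.

### 5.1 Mixup Pipelines

Consider a pipeline that transforms two examples, mixes them, and then transforms the result. It has arity two, whatever the transformations and the label rule. Followed by a Bayes-optimal classifier, it cannot learn halfspaces in $\mathbb R^4$ under all distributions. A pipeline that combines four examples cannot do so in $\mathbb R^8$. Any distribution-free guarantee for such a pipeline must therefore use a restriction on the downstream model.

### 5.2 Kernel Classifiers Trained for a Few Steps

Take any feature map $\phi$, any augmentation of arity $k$, and the augmented quadratic objective
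$$g(w)=\mathbf E_{(u,y)\sim\pi_S}\big(w^\top\phi(u)-y\big)^2.$$
Its gradient is affine in $w$, with coefficients of degree $k$ in the counts. After $T$ steps of full-batch gradient descent, with a fixed starting point and fixed step sizes, the iterate has degree at most $kT$. Distribution-free learning of halfspaces therefore requires $kT>d/2$. This holds for every kernel, and also when features are averaged over transformations at test time, as suggested in [8].

### 5.3 In-Context Learning With One Attention Layer

Suppose that each labeled example is one token and that there is no positional encoding. One layer with $H$ softmax heads and a linear readout predicts the sign of
$$b(x)+\sum_{\ell=1}^H\frac{\sum_i e^{s_\ell(z_i,x)}\,v_\ell(z_i,x)}{\sum_i e^{s_\ell(z_i,x)}}.$$
Multiplying by the positive denominators gives a vote of degree $H$. The same device is used for Boolean inputs in [23]. By Theorem 1, distribution-free learning of halfspaces requires $H>d/2$. The functions $b$, $s_\ell$ and $v_\ell$ are arbitrary, so the bound holds at every width and precision.

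## 6 Conclusion

When the downstream classifier is Bayes-optimal for the augmented data, the arity of the augmentation limits what can be learned under all distributions. For halfspaces, the necessary and sufficient arity is linear in the dimension. The translation from augmentations to kernel classifiers in [8] therefore has no general converse at any fixed arity.

Three questions remain open. We have not found the exact threshold between $d/2$ and $d+1$. We do not know whether $\varepsilon_k$ can be replaced by an absolute constant. Finally, Theorem 3 uses partial concepts, and we do not know whether every ordinary class of finite VC dimension is learnable at some fixed arity.

## A Omitted Proofs and Results From Section 3

**Proof of Lemma 1.** Given an augmentation, let $r_x(u)$ be the rank of the distance from $x$ to $u$ among the distinct distances from $x$, starting with $r_x(x)=0$. Define
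$$F_x(S)=\sum_{u\in\mathcal X}\eta^{\,r_x(u)}\big(\pi_S(u,1)-\pi_S(u,-1)\big).$$
This has degree at most $k$ in the counts. There are finitely many pairs $(S,x)$. So for small $\eta>0$, the sign of $F_x(S)$ is strict and agrees with the augmented classifier whenever that classifier has no tie. When the vote fails, the classifier is therefore wrong with probability at least $1/2$.

Conversely, given a vote in the form (1), put
$$A\big(\tau;(x,y)\big)=\frac{1+\eta\,y\,a_x(\tau)}{2|\mathcal X|},$$
with $\eta>0$ small enough that all entries are positive. Every input has positive mass, and $\pi_S(x,1)-\pi_S(x,-1)$ is a positive multiple of $F_x(S)$. ∎

We use two classical results, both in [13].

*Ramsey's theorem.* For all $\ell,m,r$ there is an $R$ such that every $r$-coloring of the $\ell$-subsets of $[R]$ is constant on the $\ell$-subsets of some $m$-element set.

*Gallai's theorem.* For every finite $G\subset\mathbb Z^d$ and every $r$, there is a $q$ such that every $r$-coloring of $[q]^d$ has a monochromatic subset $x_0+\lambda G$, with $x_0\in\mathbb Z^d$ and $\lambda$ a positive integer.

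### A.1 A Closed Family of Decoys

**Lemma 2.** For all $k\ge1$ and $R\ge2$, there are a grid $\mathcal X=[q]^{2k}$ and nonempty sets $\mathcal D_x\subseteq\Omega^k$, one for each $x\in\mathcal X$, with the following property. For every choice of tuples $\tau_x\in\mathcal D_x$, there are distinct points $x_1,\dots,x_R$ satisfying (a) and (b) below. Here $U$ is the set of labeled points that occur in $\tau_{x_1},\dots,\tau_{x_R}$.

(a) For every sign sequence $y_1,\dots,y_R$ with at most $k$ sign changes, some halfspace agrees with $U$ and with all the pairs $(x_i,y_i)$.

(b) For every sign sequence $y_1,\dots,y_R$ and every $j$, each $k$-tuple of elements of $U\cup\{(x_i,y_i):i\ne j\}$ belongs to $\mathcal D_{x_j}$.

**Proof.** Let $m(i)=(i,i^2,\dots,i^k)$. Any $k+1$ of these points are affinely independent. Hence there is a $\gamma\in(0,1/3]$ with the following property. For every $j\in[R]$, every nonempty $I\subseteq[R]\setminus\{j\}$ of size at most $k$, and all signs $(y_i)_{i\in I}$, some nonzero $w\in\mathbb R^k$ satisfies
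$$\cos\angle\big(w,\;y_i(m(i)-m(j))\big)\ge3\gamma\qquad(i\in I).\tag{2}$$
Let $\Lambda$ be a finite set of nonzero integer vectors whose directions form a $\gamma$-net of the unit sphere in $\mathbb R^{2k}$.

*Decoys.* A *list* is a sequence $L=(\ell_1,\dots,\ell_r)$ in $\Lambda$ with $1\le r\le k$. Let $L(v)$ be the sign of the first nonzero number among $\langle\ell_1,v\rangle,\dots,\langle\ell_r,v\rangle$, and let $L(v)=0$ if there is none. The set $W_L=\{v:L(v)=0\}$ is a rational subspace of dimension at least $k$.

Define $\mathcal D_x$ to be the set of tuples $((u_1,y_1),\dots,(u_k,y_k))$ for which some list $L$ has $L(u_i-x)=y_i$ for all $i$. We call such an $L$ a witness. If $q\ge2$, then $\mathcal D_x$ is nonempty, since it contains $k$ copies of $(u,1)$ for any $u\ne x$.

*The grid.* For each list $L$, choose an injective integer matrix $E_L:\mathbb R^k\to W_L$ that changes the cosine of every angle by at most $\gamma$. To obtain one, approximate an isometric embedding into $W_L$ by a rational map into $W_L$, and clear denominators. Let
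$$G=\{E_L\,m(i): L\text{ a list},\ i\in[R]\}.$$
Take $q\ge2$ from Gallai's theorem for $G$, with one color for each list. This $q$ depends only on $k$ and $R$.

*The points.* Given the tuples $\tau_x$, color each $x$ by a witness for $\tau_x$. Let $x_0+\lambda G$ be monochromatic with color $L=(\ell_1,\dots,\ell_r)$, and put $x_i=x_0+\lambda E_L\,m(i)$. All differences $x_i-x_j$ lie in $W_L$, so $L(u-x_j)$ does not depend on $j$. Therefore
$$L(u-x_j)=y\qquad\text{for all }(u,y)\in U\text{ and all }j\in[R].\tag{3}$$

*Proof of (a).* Some univariate polynomial of degree at most $k$ has strict sign $y_i$ at each $i\in[R]$. Since $E_L$ is injective, its values can be written as $\varphi(x_i)$ for an affine function $\varphi$ on $\mathbb R^{2k}$. By (3), for small $\delta>0$ the affine function
$$u\mapsto\sum_{s=1}^r\delta^s\langle\ell_s,u-x_1\rangle+\delta^{r+1}\varphi(u)$$
has the required sign on $U$ and at every $x_i$.

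*Proof of (b).* Take such a tuple, and let $I$ index the points $x_i$ that occur in it. If $I$ is empty, then $L$ is a witness by (3).

Otherwise, take $w$ from (2), and choose $\ell\in\Lambda$ whose direction is within $\gamma$ of that of $E_Lw$. Then
$$\cos\angle\big(\ell,\;y_i(x_i-x_j)\big)\ge3\gamma-\gamma-\gamma>0\qquad(i\in I).$$
So the sequence $(\ell_1,\dots,\ell_r,\ell)$, applied to displacements from $x_j$, labels the whole tuple correctly. For each member of the tuple, mark the first vector in the sequence that is not orthogonal to its displacement. Deleting the unmarked vectors changes none of these labels and leaves at most $k$ vectors. The result is a witness. ∎

### A.2 Proof of Theorem 1

A vote restricts to any subset of its domain, so it suffices to treat $d=2k$. The statement about augmentations then follows from Lemma 1. Below, $c$, $C$, $\alpha$ and $n_0$ are positive constants that depend only on $k$.

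Suppose first that $n<n_0$. Take two halfspaces that agree at a grid point $u$ and disagree at another grid point $v$. Give $v$ mass $1/(2n)$ and give $u$ the rest. With probability at least $1/(4n)$, the test input is $v$ and all training inputs are $u$. On this event the vote fails for one of the two targets, which gives failure probability at least $1/(4n_0)$. From now on, assume $n\ge n_0$.

**Step 1: Bounding the weights.** Let $R=R(k,n)$ be large enough for Step 2, and take the grid from Lemma 2. Write the vote in the form (1). We may assume that no value of $a_x$ is zero. Indeed, a small symmetric perturbation preserves every strict sign of $F_x(S)$, so it creates no new failures.

For each $x$, choose $\tau_x\in\mathcal D_x$ to maximize $|a_x|$. Rescale $a_x$ by a positive number so that $|a_x(\tau_x)|=1$. Let $x_1,\dots,x_R$ be the points that Lemma 2 gives for these tuples.

A *token* is a pair $(i,s)$, with index $i\in[R]$ and slot $s\in[k]\cup\{+,-\}$. For $s\in[k]$, it stands for the $s$-th entry of $\tau_{x_i}$. For $s=\pm$, it stands for $(x_i,\pm1)$. Different tokens may stand for the same labeled point.

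A $k$-tuple of tokens is *admissible for $j$* if it contains neither $(j,+)$ nor $(j,-)$, and contains at most one of $(i,+)$ and $(i,-)$ for each $i$. By Lemma 2(b),
$$|a_{x_j}|\le1\quad\text{on every tuple admissible for }j.$$

**Step 2: Making the weights uniform.** The *pattern* of a tuple $((i_1,s_1),\dots,(i_k,s_k))$ admissible for $j$ records the slots $s_1,\dots,s_k$ and all relations $<$, $=$, $>$ among $j,i_1,\dots,i_k$. The number of patterns depends only on $k$.

Round each admissible value of $a_{x_j}$ toward zero to a multiple of $n^{-k-1}$. Color each set of at most $k+1$ indices by its table of rounded values, with one entry for each pattern that uses exactly that many indices, counting $j$. The number of colors depends only on $k$ and $n$.

Apply Ramsey's theorem once for each set size. If $R$ is large, we obtain $n+2k$ indices on which the rounded value is a function $\bar a(p)$ of the pattern $p$ alone. Discard the other indices, and renumber the remaining ones $1,\dots,n+2k$ in order.

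The function $\bar a$ is unchanged when the entries of a tuple are permuted. It equals $\pm1$ on the pattern of $((j,1),\dots,(j,k))$.

Call an entry *foreign* if its index differs from $j$, and let $e(p)$ be the number of foreign entries in pattern $p$. Put
$$M=\max_p|\bar a(p)|\,n^{e(p)}\ge1,$$
and let $p^*$ attain the maximum.

**Step 3: A polynomial in few variables.** Let $J=\{k+1,\dots,k+n\}$. There are $k$ indices on each side of $J$. We can therefore realize $p^*$, for all $j\in J$ at once, using a fixed set $B$ of foreign tokens with indices outside $J$. If $p^*$ has no foreign entries, take $B=\{(1,1)\}$. In both cases $1\le|B|\le k$, and $B$ never contains both $(i,+)$ and $(i,-)$.

Let $O_j=\{(j,1),\dots,(j,k)\}$. For $t\in\mathbb R^B$ and $b\in\mathbb R^k$, give each $v\in B$ the multiplicity $nt_v$, and give $(j,s)\in O_j$ the multiplicity $b_s$. Define
$$P(t,b)=\sum_{(v_1,\dots,v_k)\in(B\cup O_j)^k}\bar a\big(\text{pattern of }(v_1,\dots,v_k)\big)\prod_{i=1}^k\operatorname{mult}(v_i).$$
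This polynomial is homogeneous of degree $k$, and it is the same for all $j\in J$. By symmetry, each of its coefficients is a multinomial coefficient times $\bar a(p)n^{e(p)}$ for some $p$. Its largest coefficient in absolute value therefore lies between $M$ and $k!\,M$.

Let $\Delta$ be the probability simplex on $B$. A homogeneous polynomial of degree $k$ that vanishes on $\Delta\times\{0,\dots,k\}^k$ is zero. Indeed, it vanishes on $\Delta\times\mathbb R^k$ by interpolation, and then on an open cone by homogeneity.

The maximum absolute value on $\Delta\times\{0,\dots,k\}^k$ is thus a norm on these polynomials. All norms on a finite-dimensional space are equivalent, and $|B|\le k$. So there are $t\in\Delta$ and $b\in\{0,\dots,k\}^k$ with
$$|P(t,b)|\ge cM.\tag{4}$$
Fix them, and let $y=-\operatorname{sign}P(t,b)$.

**Step 4: The hard task.** Give the label $y$ to every $x_j$ with $j\in J$. If $(i,\pm)\in B$, give $x_i$ the label $\pm1$. These constraints concern one interval of indices and at most $k$ other indices, so they extend to a sign sequence with at most $k$ changes. By Lemma 2(a), some halfspace $h$ has these labels and agrees with every token whose slot is in $[k]$.

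Call the tokens $(j,s)$ with $j\in J$ and $s\in[k]\cup\{y\}$ *light*, where $y$ is read as the slot $+$ or $-$. There are $(k+1)n$ of them. Draw a token as follows. With probability $1-\alpha$, draw it from $B$ according to $t$. With probability $\alpha$, draw a uniformly random light token. Let $\mu$ be the law of the underlying input. All these tokens agree with $h$, so we may generate the training set and the test point by drawing tokens.

Put $\beta=\alpha/(k+1)$. With probability $\beta$, the test token stands for $(x_j,y)$ for some $j\in J$. Fix such a $j$.

Let $\mathcal E$ be the event that the training set contains no copy of the test token and exactly $b_s$ copies of $(j,s)$ for each $s\in[k]$. Each of these $k+1$ tokens has probability $\beta/n$. As $n\to\infty$, the probability of $\mathcal E$ tends to $e^{-\alpha}\prod_s\beta^{b_s}/b_s!$. There are finitely many possible $b$, so for large $n_0$,
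$$\Pr(\mathcal E)\ge\rho:=\frac{\beta^{k^2}}{2e\,(k!)^k}.$$

Given $\mathcal E$, the other $n-\sum_sb_s\ge n-k^2$ draws are independent. Each is light with probability at most $\alpha$. Each equals $v\in B$ with probability between $(1-\alpha)t_v$ and $t_v$.

Let $n\hat t_v$ be the number of copies of $v\in B$. For large $n_0$, Chebyshev's inequality shows that both of the following hold with conditional probability at least $1/2$:
$$|\hat t_v-t_v|\le2\alpha\ \text{ for all }v\in B,\qquad\text{at most }2\alpha n\text{ foreign draws are light}.\tag{5}$$

**Step 5: The vote fails.** Assume $\mathcal E$ and (5). Every tuple of training tokens is admissible for $j$. We compare $F_{x_j}(S)$ with $P(t,b)$ in three steps.

1. Replacing $a_{x_j}$ by $\bar a$ in (1) changes the sum by at most $n^k\cdot n^{-k-1}\le M/n$.
2. After this replacement, the tuples inside $B\cup O_j$ contribute exactly $P(\hat t,b)$. The coefficients of $P$ are at most $k!\,M$ in absolute value, so $|P(\hat t,b)-P(t,b)|\le C\alpha M$.
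3. Every other tuple contains a foreign light token. The number of such tuples with $e$ foreign entries is at most $2^kk\cdot2\alpha n\cdot n^{e-1}\cdot(k^2)^{k-e}$. Each contributes at most $Mn^{-e}$ in absolute value. Summing over $1\le e\le k$ gives at most $C\alpha M$.

The constant $C$ does not depend on $\alpha$. Hence
$$|F_{x_j}(S)-P(t,b)|\le(2C\alpha+1/n)\,M.$$
Choose $\alpha=\min\{1/2,\,c/(4C)\}$. Then choose $n_0>2/c$ large enough for Step 4. By (4), $F_{x_j}(S)$ has the strict sign of $P(t,b)$, which is $-y=-h(x_j)$.

The vote therefore fails with probability at least $\beta\rho/2$. The theorem holds with
$$2\varepsilon_k=\min\{\beta\rho/2,\ 1/(4n_0)\}.\qquad∎$$

## B Omitted Proofs From Section 4

By Lemma 1, it suffices to prove each statement for votes.

### B.1 Proof of Proposition 1

On a finite domain, every halfspace labeling is strictly separable. For a nonempty separable set $\tau$ of examples, let $v(\tau)\in\mathbb R^{d+1}$ be the unique vector of least norm with $y\langle v,(x,1)\rangle\ge1$ for all $(x,y)\in\tau$.

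By the optimality conditions, $v(S)$ is a nonnegative combination of the vectors $y\,(x,1)$ whose constraints are tight. By Carathéodory's theorem for cones, at most $d+1$ of these vectors are needed. The corresponding examples form a set $\tau\subseteq S$ with $v(\tau)=v(S)$. Moreover, every nonempty $\tau\subseteq S$ has $\|v(\tau)\|\le\|v(S)\|$, with equality only if $v(\tau)=v(S)$.

For separable $(d+1)$-tuples, put
$$a_x(\tau)=e^{\lambda\|v(\tau)\|}\operatorname{sign}\langle v(\tau),(x,1)\rangle,$$
and put $a_x(\tau)=0$ for all other tuples. There are finitely many training sets. So for large $\lambda$, the vote has strict sign $\operatorname{sign}\langle v(S),(x,1)\rangle$ on every separable $S$.

Among any $n+1$ separable examples, fix at most $d+1$ that determine $v$. Leaving out any other example does not change $v$, so that example is predicted correctly. By exchangeability, the failure probability is at most $(d+1)/(n+1)$. ∎

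### B.2 Proof of Theorem 2

We use the one-inclusion predictor of [14], extended to partial classes in [1]. For a class of VC dimension at most $d$, it is a deterministic learner whose expected error from $m$ independent examples of any task is at most $d/(m+1)$. We extend it arbitrarily to samples that no concept fits.

Let $\delta=c_0\varepsilon/\log(2/\varepsilon)$ and $T=2\lceil\log_2(1/\delta)\rceil$. Choose the absolute constant $c_0$ so that $4\delta(1+3T)\le\varepsilon/8$. Put $r=\lceil2/\sqrt\delta\rceil$ and $m=10d$.

**A polynomial sampler.** Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$, and define
$$f(Z)=\frac{1-\mathsf T_r(1-2Z)}{2r^2Z},\qquad\text{so that}\qquad f(\sin^2\theta)=\frac{\sin^2r\theta}{r^2\sin^2\theta}.$$
Then $f$ is a polynomial of degree $r-1$ with $f(0)=1$. It takes values in $[0,1]$ on $[0,1]$, and it is at most $1/4$ on $[\delta,1]$.

Let $\nu(z)=N_z/n$. For a filter $w:\Omega\to[0,1]$, put $Z=\sum_z\nu(z)w(z)$. A *filtered draw* returns nothing with probability $f(Z)$, and returns $z$ with probability
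$$\nu(z)\,w(z)\,\frac{1-f(Z)}{Z}.$$
All these probabilities are polynomials in $\nu$ of degree at most $r$. A returned example has law proportional to $\nu w$.

**Boosting.** Start with weights $W(z)=1$ for all $z\in\Omega$. Call $z$ *active* while $W(z)<1/\delta$. Repeat the following $T$ times.

1. Make $m$ independent filtered draws, with $w=\delta W$ on active examples and $w=0$ elsewhere.
2. Run the one-inclusion predictor on the returned examples.
3. Multiply each active weight by $4$ if this predictor misclassifies the example, and by $1/2$ otherwise.

Let $g$ be the majority of the $T$ predictors, with ties going to $+1$.

If the active examples have total weight $\sum\nu(z)W(z)\ge1$, then $Z\ge\delta$. The number of returned examples is then binomial with success probability at least $3/4$. The expected weighted error of the predictor is therefore at most $4d/(3(m+1))\le1/7$. Since $4\cdot\frac17+\frac12\cdot\frac67=1$, the total weight does not increase in expectation.

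If the active weight is below $1$, the total weight increases by at most $3$. So the expected total weight after $T$ rounds is at most $1+3T$.

An example misclassified by $g$ has either become inactive or has final weight at least $4^{T/2}2^{-T/2}$. In both cases its final weight is at least $1/\delta$. Hence
$$\mathbf E\operatorname{err}_\nu(g)\le\delta(1+3T).\tag{6}$$

**The vote.** Let $F_x(S)=\mathbf E\,g(x)$, where the expectation is over the filtered draws. Each filter depends only on the outcomes of earlier draws. So $F_x$ is a polynomial in the counts of degree at most
$$rmT=O\big(d\,\varepsilon^{-1/2}\log^{3/2}(2/\varepsilon)\big).$$

Every possible $g$ is determined by a sequence of $mT$ symbols, each a training index or a blank. For large $C$ we have $mT\le n/2$. For a fixed sequence, at least $n/2$ training examples are then independent of $g$. By Chernoff's bound, the probability that both $\operatorname{err}_\mu(g)>\varepsilon/4$ and $\operatorname{err}_\nu(g)<\operatorname{err}_\mu(g)/4$ is at most $e^{-n\varepsilon/64}$.

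For large $C$ we also have $(n+1)^{mT}e^{-n\varepsilon/64}\le\varepsilon/8$. A union bound and (6) give
$$\mathbf E\operatorname{err}_\mu(g)\le\frac\varepsilon8+\frac\varepsilon4+4\delta(1+3T)\le\frac\varepsilon2.$$
The vote fails at $x$ only if $g$ is wrong at $x$ with probability at least $1/2$, given $S$. Its failure probability is therefore at most $\varepsilon$. ∎

### B.3 Proof of Theorem 3

We use Herwig's theorem [15], which extends a theorem of Hrushovski on graphs. It states that every finite relational structure is an induced substructure of a finite one, in which every isomorphism between two induced substructures of the original extends to an automorphism.

We apply it to vertex-colored graphs. Keeping only the automorphic images of the original vertices and edges ensures that the larger structure is again a vertex-colored graph. We call it a *symmetric extension*. Under a uniformly random automorphism of the extension, isomorphic tuples of original vertices have identically distributed images.

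**Step 1: Two families with the same $k$-wise marginals.** Start from the one-letter word $+$. Replace the current word $u$ by $u\bar u$, where the bar flips every sign, and do this $k$ times. Call the result $\omega^+$, and let $\omega^-=\overline{\omega^+}$. Both words have length $m=2^k$, and $\omega^y$ begins with $y$.

Every word of length at most $k$ occurs equally often as a subsequence of $\omega^+$ and of $\omega^-$. This follows by induction: if $u$ and $v$ have equal subsequence counts up to length $i$, then $uv$ and $vu$ have equal counts up to length $i+1$.

Turn each word into a colored graph. Its vertices are the positions, colored by their letters. Positions $i<j$ are adjacent exactly when the $j$-th letter is $+$. The positive vertices form a clique, and the negative vertices form an independent set. The first vertex, which we call the *head*, is adjacent to exactly the other positive vertices.

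Let $V$ be a symmetric extension of the disjoint union of the two graphs, with coloring $\chi$. For $y=\pm$, list the vertices of the graph of $\omega^y$ in uniformly random order, and apply a uniformly random automorphism of $V$. This gives a random tuple $s\in V^m$. Let $\mathcal S^y$ be its support.

By the equality of subsequence counts, any $k$ coordinates of $s$ have the same joint law for $y=+$ and $y=-$. Suppose that $Q(s)$ is a sum of terms that each depend on at most $k$ coordinates. Then $Q$ has the same mean under both laws, so
$$yQ(s)\le0\quad\text{for some }y\text{ and some }s\in\mathcal S^y.\tag{7}$$
The number $K=|\mathcal S^+|+|\mathcal S^-|$ depends only on $k$.

**Step 2: The graph.** Let $D=(n+1)^2$. Replace each $v\in V$ by a block $\{v\}\times[D]$. The block is a clique if $\chi(v)=+$ and an independent set otherwise. Join two blocks completely if their vertices are adjacent in $V$, and not at all otherwise. Add one vertex $x$, adjacent to exactly the vertices of the positive blocks.

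Let $\Gamma$ be a symmetric extension of this graph, taken without colors. Fix a vote of degree $k$ on $\Gamma$.

Draw $g_1,\dots,g_n$ independently and uniformly from $[m]$, and draw an independent uniform automorphism $\sigma$ of $\Gamma$. For $s\in V^m$, define the training set
$$S(s)=\Big(\big(\sigma(s_{g_i},i),\ \chi(s_{g_i})\big)\Big)_{i=1}^n.$$
For fixed $g_1,\dots,g_n$ and $\sigma$, each term of $F_{\sigma(x)}(S(s))$ in (1) depends on at most $k$ coordinates of $s$. By (7) and averaging, there are a fixed $y$ and a fixed $s\in\mathcal S^y$ with
$$\Pr\big[yF_{\sigma(x)}(S(s))\le0\big]\ge1/K.\tag{8}$$

**Step 3: The hard task.** For each $\sigma$, let $\mu_\sigma$ be uniform on the image under $\sigma$ of the blocks of $s_1,\dots,s_m$. Label each block by its color. The positive points form a clique and the negative points form an independent set, so this is a task for $\mathcal H(\Gamma)$.

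Draw a training set and a test point from this task. With probability at least $1/(2m)$, the test point comes from the block of the head, and the $n+1$ draws have distinct second coordinates in $[D]$. Condition on this event. The block numbers $g_1,\dots,g_n$ of the training points remain independent and uniform.

A vertex in the head block has the same adjacencies as $x$ to all other vertices of these blocks. So, before $\sigma$ is applied, the drawn tuple is isomorphic to $((s_{g_1},1),\dots,(s_{g_n},n),x)$. For uniformly random $\sigma$, the training set and test point therefore have the same joint law as $(S(s),\sigma(x))$, and the test label is $y$.

By (8), the vote fails with probability at least $1/(2mK)$ on the task $\mu_\sigma$ for some $\sigma$. Lemma 1 gives the theorem with $\varepsilon'_k=1/(4mK)$. ∎
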